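# Optimal Nonlinear Acceleration without Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized nonlinear acceleration (RNA) extrapolates the iterates of an optimization method. Scieur, Oyallon, d'Aspremont and Bach state that it converges at the optimal rate on symmetric linear problems, whatever momentum the method uses. Existing proofs write the iterates as matrix polynomials and quote the solution of Chebyshev's minimax problem. Here, we obtain the same rate by expanding a single quadratic inequality, without polynomials, diagonalization or any quoted estimate. The theorem as printed is false, so we prove it in corrected form and give examples showing that corrections are needed. In particular, its final bound $2(1-\sqrt\kappa)^N$ is proved for every $\kappa$ for which it is true for all $N$.

## 1 Introduction

Extrapolation methods estimate the limit of an iterative algorithm by a weighted average of its iterates. RNA [10] chooses the weights to make the averaged residual small. Scieur et al. [11] extended it to methods with momentum. Their main result, Theorem 3.1, asserts that without regularization it reaches the Chebyshev rate when the underlying step is a symmetric linear contraction.

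The shortest proofs we know are the original one and its revisions in [12, Proposition 2.1 and Theorem 2.3] and [1, Section 2]. They follow the same four steps. An induction writes each iterate as a matrix polynomial and tracks its exact degree. These polynomials are shown to form a basis. Diagonalization then gives a minimax problem on an interval, whose solution is quoted from [4].

For the related conjugate gradient method, analyses without polynomials go back to [8], and recent ones appear in [7, 2]. However, the latter reduce the objective by a factor of about $1-\sqrt\kappa$ per step, where $\kappa$ is the inverse condition number. The sharp factor is about $1-4\sqrt\kappa$, so these arguments are too weak for the theorem.

Our proof splits the successive minimal residuals into an even sum and an odd sum, and bounds the inner product of the two. The ingredients are classical. The link between extrapolation and minimal residuals is in [14], the conjugacy of these residuals in [13], and the bound is a form of Wielandt's inequality [6, Section 7.4]. Deriving rates from weighted sums of orthogonality relations is in the spirit of [3]. To our knowledge, the even–odd splitting, and the fact that it gives the exact Chebyshev constant, are new.

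Overall, the proof takes three short paragraphs (Section 3.1). The rest of the paper compares the result with the constants printed in [11], some of which cannot be proved because they are false.

## 2 Regularized Nonlinear Acceleration

### 2.1 Multistep Iterations

Let $g(x)=G(x-x^*)+x^*$ on $\mathbb R^d$. Starting from $y_0=x_0$, consider

$$x_k=g(y_{k-1}),\qquad y_k=\sum_{i=1}^{k}\alpha_i^{(k)}x_i+\sum_{i=0}^{k-1}\beta_i^{(k)}y_i, \tag{1}$$

where, for $1\le k\le N-1$,

$$\alpha_k^{(k)}\ne0\qquad\text{and}\qquad\sum_{i=1}^{k}\alpha_i^{(k)}+\sum_{i=0}^{k-1}\beta_i^{(k)}=1. \tag{2}$$

In [11], condition (2) is displayed with the index $N$ and used at every step of the proof. It must be read this way, since otherwise $y_0=\dots=y_{N-1}$ would be allowed.

The residual $r(x)=g(x)-x=(G-I)(x-x^*)$ is an affine function of $x$, and

$$r(g(x))=G\,r(x). \tag{3}$$

We write $r_0=r(x_0)$. Vector norms are Euclidean and $\|G\|$ is the operator norm. When $g$ is a gradient step on a quadratic $f$, the residual is a fixed multiple of $\nabla f$, so all bounds below also hold for gradients.

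### 2.2 The Extrapolation Step

Let $R=[r(y_0),\dots,r(y_{N-1})]$. With regularization parameter $\lambda=0$, RNA returns

$$x_{\rm extr}=\sum_{i=1}^Nc_ix_i,\qquad c\in\arg\min_{\mathbf 1^Tc=1}\|Rc\|. \tag{4}$$

Algorithm 1 of [11] finds such a $c$ by solving $R^TRz=\mathbf 1$ and normalizing. We allow any minimizer, so no rank assumption is needed.

**Intuition.** Let $u_k$ be the shortest affine combination of the first $k+1$ residuals. We will see that $u_k^Tu_j=\|u_k\|^2$ for $j\le k$. A quadratic inequality between weighted sums of the $u_k$ is therefore a *linear* inequality between the numbers $\|u_k\|^2$. It remains to choose weights for which only the first and the last survive.

## 3 Optimal Convergence Rate for Linear Mappings

For $0<q<1$, define

$$C_n(q)=\frac{2\xi^n}{1+\xi^{2n}}=\frac1{\cosh n\tau},\qquad\text{where }\ \xi=e^{-\tau}=\frac{1-\sqrt q}{1+\sqrt q}.$$

Note that $\cosh\tau=(1+q)/(1-q)$.

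### 3.1 Convergence Bound

**Theorem 3.1.** *Let $G$ be symmetric with $\mu I\preceq I-G\preceq LI$, where $0<\mu<L$. For every $N\geq1$ and every iteration (1) satisfying (2),*

$$\|r(x_{\rm extr})\|\le\|G\|\;C_{N-1}(\mu/L)\;\|r_0\|.$$

**Proof.** Put $n=N-1$ and $\sigma=\cosh\tau=(L+\mu)/(L-\mu)$. For $0\le k\le n$, let $E_k$ be the affine hull of $r(y_0),\dots,r(y_k)$, and let $u_k$ be its shortest vector. Then $u_0=r_0$, and $r(x_{\rm extr})=GRc=Gu_n$ by (3) and (4). It suffices to show that $\|u_n\|\cosh n\tau\le\|u_0\|$, and we may assume $n\ge1$.

*Orthogonality.* By (2), the second equation of (1) can be solved for $x_k$. By induction, $x_k$ is thus an affine combination of $y_0,\dots,y_k$. Hence $Gr(y_{k-1})=r(x_k)\in E_k$ for each $k$, and so $GE_{k-1}\subseteq E_k$. Since $u_k$ is the projection of the origin on $E_k$, we have $u_k^Tz=\|u_k\|^2$ for all $z\in E_k$. In particular,

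$$u_k^Tu_j=u_k^TGu_j=\|u_k\|^2\qquad(j<k). \tag{5}$$

*Even and odd sums.* Take real numbers $s_1,\dots,s_{n+1}$, set $s_{-1}=s_0=0$ and $\gamma_k=s_{k+1}-s_{k-1}$, and define

$$v=\sum_{k\le n,\ k\text{ even}}\gamma_ku_k,\qquad w=\sum_{k\le n,\ k\text{ odd}}\gamma_ku_k.$$

By (5) and symmetry, $v^T(I-G)w=0$. The quadratic form of $I-G$ thus takes the same value at $v+w$ and at $v-w$, which gives $\mu\|v+w\|^2\le L\|v-w\|^2$. Rearranging, then expanding with (5),

$$0\le\|v\|^2+\|w\|^2-2\sigma v^Tw=\sum_{k=0}^n(s_{k+1}-s_{k-1})(s_{k+1}-2\sigma s_k+s_{k-1})\,\|u_k\|^2. \tag{6}$$

Indeed, the weights $\gamma_j$ with $j<k$ sum to $s_{k-1}$ over the indices with the parity of $k$, and to $s_k$ over the others. The coefficient of $\|u_k\|^2$ is therefore $\gamma_k(\gamma_k+2s_{k-1}-2\sigma s_k)$.

*Choice of weights.* Take $s_k=\sinh k\tau/\sinh\tau$ for $1\le k\le n$, and $s_{n+1}=\sigma s_n$. The coefficient of $\|u_0\|^2$ in (6) is $1$. For $0<k<n$ the coefficient vanishes, because $s_{k+1}+s_{k-1}=2\sigma s_k$. The last one is $-(\sigma s_n-s_{n-1})^2=-\cosh^2n\tau$. So (6) reads

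$$0\le\|u_0\|^2-\cosh^2(n\tau)\,\|u_n\|^2.\qquad\blacksquare$$

The weights need not be guessed. Cancelling the middle terms of (6) forces the recurrence, and $s_{n+1}=\sigma s_n$ minimizes the last coefficient. The resulting numbers are values of Chebyshev polynomials at the point $\sigma$. The fact that these polynomials are small on an interval, on which the earlier proofs rest, is never used.

### 3.2 Bounds for Contractions

Theorem 3.1 of [11] assumes that $G$ is symmetric with $\|G\|\le1-\kappa$. We take $0<\kappa<1$, since $\kappa=1$ gives $G=0$ and $x_{\rm extr}=x^*$. That theorem claims the two bounds

$$\|r(x_{\rm extr})\|\le2\,C_N(\kappa)\,\|r_0\|, \tag{A}$$

$$\|r(x_{\rm extr})\|\le2(1-\sqrt\kappa)^N\|r_0\|. \tag{B}$$

It deduces (B) from (A), but $C_1(\kappa)>1-\sqrt\kappa$, so we treat them separately. Its proof also quotes an estimate that requires $G\succeq0$. This hypothesis is explicit in [10] and [12], and holds for gradient steps of length at most the inverse of the smoothness constant. We give the results with and without it. Let

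$$\kappa_0=3-2\sqrt2\approx0.17,$$

so that $\kappa\le\kappa_0$ if and only if $(1+\sqrt\kappa)^2\le2$.

**Corollary 3.2.** *Let $G$ be symmetric with $\|G\|\le1-\kappa$, assume (2), and let $N\ge1$.*

1. *If $G\succeq0$, then (B) holds, and $\|r(x_{\rm extr})\|\le(1+\sqrt\kappa)^2\,C_N(\kappa)\|r_0\|$. In particular, (A) holds when $\kappa\le\kappa_0$.*
2. *Without a sign assumption, (A) holds with $C_N\big(\tfrac{\kappa}{2-\kappa}\big)$ in place of $C_N(\kappa)$.*
3. *Without a sign assumption, (B) holds when $\kappa\le\kappa_0$.*

**Proof.** Since $\cosh N\tau\le e^\tau\cosh(N-1)\tau$, we have $C_{N-1}\le e^\tau C_N$.

For part 1, apply Theorem 3.1 with $\mu=\kappa$ and $L=1$, and note that $(1-\kappa)e^\tau=(1+\sqrt\kappa)^2$. Bound (B) follows from $1-\kappa\le2(1-\sqrt\kappa)$ when $N=1$, and otherwise from

$$(1-\kappa)\,C_{N-1}(\kappa)\le2(1-\kappa)\,\xi^{N-1}=\frac{2(1-\sqrt\kappa)^N}{(1+\sqrt\kappa)^{N-2}}.$$

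For part 2, take $\mu=\kappa$ and $L=2-\kappa$, so that $(1-\kappa)e^\tau\le2(1-\kappa)\cosh\tau=2$.

For part 3, reaching the exact threshold $\kappa_0$ takes one more term in the sum $w$. The computation is in Appendix A. ■

## 4 Worst-Case Examples

We now show that the rate is optimal and that the printed statement needs correcting. Since $I-G$ is invertible, $r_0$ can be prescribed freely.

### 4.1 Optimality

The sharpness of the Chebyshev constant is classical [5]. We include a short proof, based on the locality argument familiar from [9].

**Proposition 4.1.** *For all $N\ge1$ and $0<\mu<L$, there are a symmetric $G$ with $\mu I\preceq I-G\preceq LI$ and a point $x_0\ne x^*$ such that*

$$\|r(x)\|\ge C_N(\mu/L)\,\|r_0\|\qquad\text{for all }x\in x_0+\operatorname{span}\{r_0,Gr_0,\dots,G^{N-1}r_0\}.$$

**Proof.** Let $S$ be the cyclic shift of the standard basis $e_0,\dots,e_{2N-1}$, and set

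$$A=I-G=\tfrac{L+\mu}2I-\tfrac{L-\mu}4(S+S^T),\qquad r_0=A^{-1/2}e_0,\qquad z=A^{-1/2}e_N.$$

Then $\mu I\preceq A\preceq LI$, and $\|z\|=\|r_0\|$ because $A$ commutes with $S$. The matrix $G$ only couples neighbors on the cycle, so $z^TAG^jr_0=e_N^TG^je_0=0$ for $j<N$. As $r(x)=r_0-A(x-x_0)$, we get $z^Tr(x)=z^Tr_0=e_N^TA^{-1}e_0$.

With $\tau$ as in Theorem 3.1, the vector $\phi_j=\cosh((N-j)\tau)$ satisfies $(A\phi)_j=0$ for $j\ne0$. It is therefore a multiple of $A^{-1}e_0$, and

$$\|r_0\|\,\|r(x)\|\ge e_N^TA^{-1}e_0=\frac{e_0^TA^{-1}e_0}{\cosh N\tau}=\frac{\|r_0\|^2}{\cosh N\tau}.\qquad\blacksquare$$

Since $x_{k+1}=y_k+r_0-A(y_k-x_0)$, this affine space contains $x_1,\dots,x_N$ and all their affine combinations. Parts 1 and 2 of Corollary 3.2 are thus optimal up to the factors $(1+\sqrt\kappa)^2$ and $2$, respectively.

### 4.2 Counterexamples to the Printed Bounds

These examples use the plain iteration $y_k=x_k$.

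**Without positivity, (A) fails for every $\kappa$.** Apply Proposition 4.1 with $\mu=\kappa$ and $L=2-\kappa$. Then $\|G\|\le1-\kappa$, while $C_N(\frac\kappa{2-\kappa})/C_N(\kappa)\to\infty$ as $N\to\infty$.

**Without positivity, (B) fails for every $\kappa>\kappa_0$.** Let $N=2$, $\rho=1-\kappa$, $G=\operatorname{diag}(\rho,-\rho)$ and $r_0=(\sqrt{1+\rho},\sqrt{1-\rho})$. Then $Gr_0$ is orthogonal to $r_0-Gr_0$, so $u_1=Gr_0$ and

$$\|r(x_{\rm extr})\|/\|r_0\|=\rho^2=(1+\sqrt\kappa)^2(1-\sqrt\kappa)^2>2(1-\sqrt\kappa)^2.$$

**With positivity, (A) still needs a restriction on $\kappa$.** Let $N=2$, $\kappa=\frac12$, $G=\operatorname{diag}(0,\frac12)$ and $r_0=(1,1)$. Then $u_1=(-\frac15,\frac25)$, and

$$\|r(x_{\rm extr})\|/\|r_0\|=1/\sqrt{50}>2/17=2\,C_2(\tfrac12).$$

In this last case we do not claim that $\kappa_0$ is the exact threshold.

## 5 Conclusion

The optimal rate of RNA on symmetric linear problems follows from the orthogonality relations (5) and the single inequality (6). The momentum coefficients enter only through the inclusion $GE_{k-1}\subseteq E_k$, which explains why their values do not affect the rate.

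## References

[1] R. Bollapragada, D. Scieur, and A. d'Aspremont. Nonlinear acceleration of momentum and primal-dual algorithms. *arXiv:1810.04539*, 2018.

[2] J. Diakonikolas and L. Orecchia. Conjugate gradients and accelerated methods unified: the approximate duality gap view. *arXiv:1907.00289*, 2019.

[3] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming*, 184, 2020.

[4] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3, 1961.

[5] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33, 1979.

[6] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.

[7] S. Karimi and S. A. Vavasis. A unified convergence bound for conjugate gradient and accelerated gradient. *arXiv:1605.00320*, 2016.

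[8] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[10] D. Scieur, A. d'Aspremont, and F. Bach. Regularized nonlinear acceleration. In *Advances in Neural Information Processing Systems*, 2016. Extended version: *arXiv:1606.04133*.

[11] D. Scieur, E. Oyallon, A. d'Aspremont, and F. Bach. Nonlinear acceleration of deep neural networks. *hal-01799269*, 2018.

[12] D. Scieur, E. Oyallon, A. d'Aspremont, and F. Bach. Online regularized nonlinear acceleration. *arXiv:1805.09639*.

[13] E. Stiefel. Relaxationsmethoden bester Strategie zur Lösung linearer Gleichungssysteme. *Commentarii Mathematici Helvetici*, 29, 1955.

[14] H. F. Walker and P. Ni. Anderson acceleration for fixed-point iterations. *SIAM Journal on Numerical Analysis*, 49(4):1715–1735, 2011.

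## Appendix A. The Exact Threshold for Indefinite Mappings

We prove part 3 of Corollary 3.2. For $N=1$ it follows from $1-\kappa\le2(1-\sqrt\kappa)$. Let $N\ge2$, and keep the notation of the proof of Theorem 3.1 with $\mu=\kappa$ and $L=2-\kappa$. Thus $\sigma=1/(1-\kappa)$. Put $m=N-2$ and $t=\tanh\tau$.

**One more term.** Since $\sigma\|G\|\le1$, the form

$$\Phi(v,w)=\|v\|^2+\|w\|^2-2\sigma v^TGw$$

is nonnegative for all pairs of vectors. Take the sums $v,w$ from that proof, but leave the last weight $\gamma=\gamma_n$ free. Exchange their names if necessary, so that $u_n$ occurs in $v$. As $v^TGw=v^Tw$, identity (6) gives

$$\Phi(v,w)=\|u_0\|^2+\gamma(\gamma-2\cosh n\tau)\|u_n\|^2.$$

By (5), and because $G^2u_j\in E_n$ for $j\le n-2$,

$$w^TGu_n=s_n\|u_n\|^2,\qquad v^TG^2u_n=\gamma\|Gu_n\|^2+s_{n-1}\|u_n\|^2.$$

Using $s_n-\sigma s_{n-1}=\cosh m\tau$, the inequality $\Phi(v,w+\eta Gu_n)\ge0$ becomes

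$$\eta(2\sigma\gamma-\eta)\|Gu_n\|^2\le\|u_0\|^2+\big[\gamma(\gamma-2\cosh n\tau)+2\eta\cosh m\tau\big]\|u_n\|^2.$$

Let $B=\cosh m\tau+\sqrt2\,t\sinh m\tau$, and choose $\gamma=\sqrt2\,\sigma B$ and $\eta=(1-1/\sqrt2)\sigma\gamma$. The bracket vanishes because $\cosh n\tau=\sigma(\cosh m\tau+t\sinh m\tau)$. The coefficient on the left is $\sigma^4B^2$. Since $e^{\pm\tau}=\sigma(1\pm t)$, we obtain

$$\|r(x_{\rm extr})\|\le\frac{\|r_0\|}{\sigma^2B}=\frac{2(1-\kappa)^N}{D}\|r_0\|,$$

where

$$D=(1+\sqrt2\,t)(1+t)^m+(1-\sqrt2\,t)(1-t)^m.$$

**Comparison with (B).** Let $a=\sqrt\kappa\le\sqrt2-1<\frac5{12}$. It remains to show that $D\ge(1+a)^{m+2}$. From $t=a\sqrt{2-a^2}$ we get $t\ge\frac43a$ and $\sqrt2\,t\le2a<1$.

- If $m=0$, then $D=2\ge(1+a)^2$.

- If $m=1$, then $D=2+2\sqrt2\,t^2\ge2+5a^2$, and
$$2+5a^2-(1+a)^3=(1-a)(1-2a)-a^3\ge\tfrac7{72}-\tfrac{125}{1728}>0.$$

- If $m\ge2$, the first term of $D$ alone gives $D\ge(1+\frac53a)(1+\frac43a)^2(1+a)^{m-2}$. Moreover,
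$$(1+\tfrac53a)(1+\tfrac43a)^2-(1+a)^4=a\big(\tfrac13+\tfrac29a-\tfrac{28}{27}a^2-a^3\big)>0,$$
because $\frac{28}{27}a^2+a^3<0.26$ for $a<\frac5{12}$. ■
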